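\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Standing assumption}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ess}{\mathrm{ess}}

\title{Koopman Spectrum with a Linear--Sobolev Product Kernel:\\
A Complete Description for Smooth Non-degenerate Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The product of a linear kernel and a Sobolev radial kernel was introduced so that the stability of an equilibrium could be read from the Koopman spectrum. We determine this spectrum \emph{exactly} for every sufficiently smooth self-map of a compact connected Lipschitz region that has an interior equilibrium and an everywhere nonsingular Jacobian. No linearization, attraction, or injectivity is assumed. In dimension $d$, the Sobolev index may be any real $s>d/2$, and the linear kernel may be raised to any integer power $\ell\geq0$. If the map is not a bijection of the region, the spectrum is a \emph{closed disk} together with finitely many products of eigenvalues of the Jacobian at the equilibrium. For a bijection it is a \emph{closed annulus}, or a group of roots of unity if the map has finite order. The radii are explicit growth rates, and for injective maps they are given by Lyapunov exponents. It follows that the known upper bound on the essential spectral radius at an attracting equilibrium is always attained on this Hilbert space. The same description covers regions containing further equilibria, limit cycles, or chaotic sets.
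\end{abstract}

\section{Introduction}
The Koopman operator $A:g\mapsto g\circ f$ turns a nonlinear map $f$ on a state space $\X\subset\mR^d$ into a linear map on functions. On a reproducing kernel Hilbert space (RKHS) it can be estimated from snapshots, and one would like to draw conclusions on \emph{stability} from its \emph{spectrum}. Such conclusions require knowing the spectrum for all the systems that might have produced the data, including those with instabilities or several invariant structures. This paper computes it for smooth non-degenerate systems and kernels of Sobolev type.

\paragraph{Product kernel and the spectrum--stability relation.}
Sobolev spaces are invariant under smooth non-degenerate dynamics \citep{kohne2025}, but the constant functions always give the eigenvalue $1$. \citet{tangye2025} removed it by multiplying the Sobolev kernel with the linear kernel, a construction since used to estimate Lyapunov functions \citep{tangye2026}. Their main result (Theorem~8) assumes a global smooth conjugacy between $f$ and its Jacobian $F$ at the origin. It states that $\sigma(A)$ is the closure of the semigroup generated by $\sigma(F)$, as it is on suitable analytic spaces \citep{mezic2020}.

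That statement needs a correction. For $f(x)=x/2$ on a ball, $|x|^a$ is an eigenfunction for every complex $a$ with large real part, so the spectrum contains a disk. \citet{tang2026} gave a correction for flows with an attracting equilibrium, on spaces built from $W^{s,p}$ with integer $s$, and described the spectrum in terms of a disk and lattice points. For $p=2$, that work bounds the essential spectral radius from above by $r(F)^{s+1}|\det F|^{-1/2}$, where $r(F)$ is the spectral radius of $F$. It shows that the bound is sharp in the isotropic case, and that $r(A)=r(F)$ under a condition limiting anisotropy. It also shows that a repelling equilibrium produces unstable spectrum. This is the closest work to ours.

\paragraph{Spectra of composition operators.}
\citet{kitover2026} proved that the essential spectrum of an invertible weighted composition operator on $C^m(\X)$ is an annulus, for diffeomorphisms of $\X$ onto itself whose periodic points form a meager set. Invertible operators on spaces of smooth functions of one variable are treated in \citet{kitover2016}. The underlying theory of weighted shifts goes back to \citet{mather1968}; see \citet{antonevich1994} and \citet{chicone1999}. Short-wave asymptotics relate it to the essential spectra of advective equations on a torus \citep{shvydkoy2006,shvydkoy2010}. For expanding maps, \citet{gundlach2003} obtained an exact essential spectral radius of transfer operators on smooth and H\"older spaces. The systems met in stability analysis are typically not surjective on $\X$, volume-preserving, or expanding.

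\paragraph{Contributions of this work.}
We consider smooth self-maps of a compact connected Lipschitz region, with nonsingular Jacobian and an interior equilibrium. First, we determine the whole of $\sigma(A)$ for every such map (Theorem~\ref{th:main}). The main difficulty is to exclude gaps in the spectrum when $f$ may be many-to-one and its invariant sets are arbitrary. Second, for an attracting equilibrium we show that the bound of \citet{tang2026} with $p=2$ is an equality for every $F$, and that the entire disk is spectrum (Corollary~\ref{cor:stable}). This gives a necessary and sufficient condition for $r(A)<1$. Third, for injective maps we express the radii through the Lyapunov exponents of all invariant structures (Theorem~\ref{th:lyapunov}). For this family of kernels, this answers the question on limit cycles and coexisting structures raised at the end of \citet{tangye2025}. Proofs are collected in Appendix~\ref{app:proofs}.

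\section{Preliminaries}
We study the system $x_{t+1}=f(x_t)$ under the following conditions, which are in force in all statements.

\begin{assumption}
The state space is $\X=\overline\Omega$, where $\Omega\subset\mR^d$ is a bounded connected Lipschitz domain containing $0$. A real $s>d/2$ and an integer $\ell\geq0$ are fixed, and $m=\lceil s\rceil$. The dynamics is $f(x)=M(x)x$ with a matrix function $M$ of class $C^m$ near $\X$. Moreover, $f(\X)\subset\X$ and $\det\D f\neq0$ on $\X$.
\end{assumption}

The factorization holds whenever $f(0)=0$ and $f$ is $C^{m+1}$ near $\X$. For integer $s$ it is the smoothness condition that \citet[Theorem~6]{tangye2025} use to define $A$; for fractional $s$ we round the smoothness up. As $f$ is a local diffeomorphism, $f(\Omega)\subset\Omega$, and the number of preimages of a point is bounded. Preimages are always taken in $\X$. We write $f^n(x)=M_n(x)x$ with $M_n(x)=M(f^{n-1}(x))\cdots M(x)$. The eigenvalues of $F=\D f(0)=M(0)$, listed with multiplicity, are $\lambda_1,\dots,\lambda_d$.

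If $f$ is a bijection of $\X$, then $f^{-1}$ also satisfies the standing assumption. Indeed, $f$ is then a diffeomorphism between neighborhoods of $\X$, and a cutoff joins the factor $M(f^{-1}(y))^{-1}$ near $0$ to the factor $f^{-1}(y)y^\top/|y|^2$ elsewhere.

We say that the origin \emph{attracts} $\X$ if $f^n\to0$ uniformly on $\X$. This is the same as asymptotic stability with $\X$ inside the domain of attraction.

\subsection{Product kernel and its RKHS}
Functions are complex-valued, the Fourier transform is unitary, and $\|h\|_{H^s}^2=\int(1+|\xi|^2)^s|\hat h|^2\dd\xi$. The space $H^s(\X)=W^{s,2}(\X)$ consists of restrictions, with the quotient norm. Let $\kappa^=$ be a radial kernel whose RKHS is $H^s(\X)$ up to equivalence of norms, such as a Mat\'ern or Wendland kernel \citep{wendland2004}. We use
\[
\kappa(x,x')=(x^\top x')^\ell\,\kappa^=(x,x').
\]
Thus $\ell=1$ is the linear--radial kernel, and $\ell=0$ is the radial kernel alone. By the sum rule for kernels \citep{aronszajn1950}, the RKHS of $\kappa$ is, up to equivalence of norms,
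\begin{equation}\label{eq:H}
\cH=\big\{Jh: h\in H^s\big(\mR^d;(\mC^d)^{\otimes\ell}\big)\big\},\qquad Jh(x)=x^{\otimes\ell}\cdot h(x)\quad(x\in\X),
\end{equation}
with $\|g\|=\min\{\|h\|_{H^s}:Jh=g\}$. The minimizer is $J^*g$. Since the spectrum is unaffected by an equivalent norm, we consider $Ag=g\circ f$ on this space.

\subsection{Spectral and ergodic tools}
We use three standard facts.
\begin{enumerate}
\item[(F1)] On a Hilbert space, the distance $\|T\|_\ess$ from $T$ to the compact operators is the supremum of $\limsup\|Tg_j\|$ over weakly null sequences of unit vectors. Put $r_\ess(T)=\lim\|T^n\|_\ess^{1/n}$. Every $z\in\sigma(T)$ with $|z|>r_\ess(T)$ is an isolated eigenvalue of finite algebraic multiplicity \citep{kato1995}.
\item[(F2)] For $s<m$, the complex interpolation space $[L^2(\Omega),H^m(\Omega)]_{s/m}$ is $H^s(\X)$, with equivalent norms \citep{stein1970,bergh1976}.
\item[(F3)] Let $\hat f$ be a continuous self-map of a compact metric space, and let $\varphi_n$ be continuous real functions with $\varphi_{n+k}\leq\varphi_n+\varphi_k\circ\hat f^n$. Then $\lim\frac1n\max\varphi_n=\sup_\nu\lim\frac1n\int\varphi_n\dd\nu$, where $\nu$ ranges over the ergodic invariant probability measures \citep{schreiber1998,sturman2000}.
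\end{enumerate}

\section{Koopman Operator at Small Scales}
Most of the spectrum comes from rapidly oscillating functions with small support. Under composition with $f^n$, such a function is copied to every preimage of its location. Each copy has a new frequency, volume, and distance from the origin.

\subsection{Growth rate of oscillations}
These effects are recorded by
\begin{equation}\label{eq:R}
\omega_n=\sup_{y\in\Omega\setminus\{0\}}\ \sum_{x\in\Omega:\,f^n(x)=y}\frac{|y|^{2\ell}}{|x|^{2\ell}}\,\frac{\|\D f^n(x)\|^{2s}}{|\det\D f^n(x)|},
\qquad R=R(f)=\lim_{n\to\infty}\omega_n^{1/(2n)}.
\end{equation}
The numbers $\omega_n$ are finite because $|f^n(x)|\leq\|M_n(x)\|\,|x|$. They are submultiplicative by the chain rule, so the limit exists. Letting $x\to0$ along a top right singular vector of $F^n$ gives
\begin{equation}\label{eq:R0}
\omega_n\geq\frac{\|F^n\|^{2s+2\ell}}{|\det F|^n},\qquad\text{hence}\qquad R\geq R_0:=\frac{r(F)^{s+\ell}}{|\det F|^{1/2}}\geq r(F)^{s+\ell-d/2}>0.
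\end{equation}

The first lemma extends the Hilbert-space upper bound of \citet{tang2026} to general dynamics and real $s$. The second relates $R$ to attraction.

\begin{lemma}\label{lem:upper}
The operator $A$ is bounded on $\cH$, and $\|A^n\|_\ess\leq C\omega_n^{1/2}$ with $C$ independent of $n$. In particular, $r_\ess(A)\leq R$.
\end{lemma}

\begin{lemma}\label{lem:attract}
If the origin attracts $\X$, then $R=R_0$. If $R<1$, then $r(F)<1$ and the origin attracts $\X$.
\end{lemma}

\subsection{Tangent operator}
To show that points belong to the spectrum, we magnify $A$ around each point of a generic set. Let $\mathbb{E}$ consist of $\partial\Omega$, the origin, and all $x\in\Omega$ such that $f^k(x)=x$ and $\D f^k(x)\neq I$ for some $k\geq1$. Points of the last kind lie on countably many $C^1$ hypersurfaces, so $\mathbb{E}$ is Lebesgue null. Images and preimages of null sets under $f$ are null. Hence
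\[
\textstyle\Y=\X\setminus\bigcup_{i,k\geq0}f^{-i}(f^k(\mathbb{E}))
\]
has full measure in $\X$. It satisfies $f^{-1}(\Y)=\Y\subset\Omega\setminus\{0\}$, and $\D f^k=I$ at each of its points of period $k$.

Let $\dot H^s$ be the completion of $C_c^\infty(\mR^d)$ in the norm $[U]^2=\int|\xi|^{2s}|\hat U|^2\dd\xi$. The Fourier transform identifies it with $L^2(|\xi|^{2s}\dd\xi)$, and invertible affine changes of variable extend to it by continuity. We define the \emph{tangent operator} $B$ on the Hilbert space $\cK$ by
\[
\cK=\Big\{U=(U_y)_{y\in\Y}: U_y\in\dot H^s,\ \|U\|^2=\sum_y|y|^{-2\ell}[U_y]^2<\infty\Big\},\qquad (BU)_x=U_{f(x)}\circ\D f(x).
\]
For $x\in\X\setminus\{0\}$, $y\in\Omega\setminus\{0\}$, and $\xi\neq0$, put
\[
a_n(x,\xi)=\frac{|f^n(x)|^{2\ell}}{|x|^{2\ell}}\,\frac{|\D f^n(x)^\top\xi|^{2s}}{|\xi|^{2s}\,|\det\D f^n(x)|},\qquad w_n(y,\xi)=\sum_{x\in\Omega:\,f^n(x)=y}a_n(x,\xi).
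\]
Since $[U\circ L]^2=|\det L|^{-1}\int|L^\top\xi|^{2s}|\hat U|^2\dd\xi$ for an invertible matrix $L$, we have
\begin{equation}\label{eq:norm}
\|B^nU\|^2=\sum_{y\in\Y}|y|^{-2\ell}\int w_n(y,\xi)\,|\xi|^{2s}|\hat U_y(\xi)|^2\dd\xi.
\end{equation}
In particular, $B$ is bounded.

\begin{lemma}\label{lem:tangent}
We have $r(B)=R$ and $\sigma(B)\subset\sigma(A)$.
\end{lemma}

The next lemma is a version of the rotation argument of \citet{mather1968}. Because the unit circle is excluded, it needs no hypothesis on the periodic points.

\begin{lemma}\label{lem:rotation}
If $z\notin\sigma(B)$ and $|z|\notin\{0,1\}$, then $\sigma(B)$ contains no point of modulus $|z|$.
\end{lemma}

\section{Koopman Spectrum and Invariant Structures}

\subsection{Spectrum of a general system}
The key step is the following. A gap in the spectrum would divide $\Y$ into points of fast and of slow growth. We show that the fast points cannot exist unless they are dense and $f$ is invertible.

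\begin{lemma}\label{lem:nogap}
Suppose that $z\notin\sigma(A)$, $0<|z|<R$, and $|z|\neq1$. Then $f$ is a bijection of $\X$, and $|z|<1/R(f^{-1})$.
\end{lemma}

Write $\lambda^\alpha=\lambda_1^{\alpha_1}\cdots\lambda_d^{\alpha_d}$ for a multi-index $\alpha$, and let $\Sigma_\ell=\{\lambda^\alpha:|\alpha|\geq\ell\}$. The set $\Sigma_1$ is the semigroup appearing in \citet{tangye2025}.

\begin{theorem}\label{th:main}
Under the standing assumption, $r_\ess(A)=R$, and the spectrum of $A$ on $\cH$ is as follows.
\begin{enumerate}
\item[(i)] If $f$ is not a bijection of $\X$, then
\[
\sigma(A)=\begin{cases}\{z:|z|\leq R\}\cup\Sigma_\ell,& R<1,\\ \{z:|z|\leq R\},& R\geq1.\end{cases}
\]
Each of the finitely many $z\in\sigma(A)$ with $|z|>R$ is an eigenvalue of algebraic multiplicity $\#\{\alpha:|\alpha|\geq\ell,\ \lambda^\alpha=z\}$.
\item[(ii)] If $f$ is a bijection of $\X$ of infinite order, then $\sigma(A)=\{z:1/R(f^{-1})\leq|z|\leq R(f)\}$. This set contains the unit circle.
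\item[(iii)] If $f$ is a bijection of $\X$ of finite order $k$, then $\sigma(A)=\{z:z^k=1\}$.
\end{enumerate}
\end{theorem}

\subsection{Spectrum under attraction}
For an attracting equilibrium, the spectrum depends on the dynamics only through the eigenvalues of $F$. This holds with resonances, with Jordan blocks, and for non-injective $f$.

\begin{corollary}\label{cor:stable}
\begin{enumerate}
\item[(i)] If the origin attracts $\X$ and $r(F)<1$, then
\[
\sigma(A)=\Big\{z:|z|\leq\frac{r(F)^{s+\ell}}{|\det F|^{1/2}}\Big\}\cup\Sigma_\ell,\qquad r(A)=\max\{R_0,\,r(F)^\ell\}.
\]
\item[(ii)] For $\ell\geq1$, we have $r(A)<1$ if and only if the origin attracts $\X$ and $r(F)^{s+\ell}<|\det F|^{1/2}$.
\item[(iii)] For fixed $s$, the origin attracts $\X$ with $r(F)<1$ if and only if $r(A)<1$ for all sufficiently large $\ell$.
\end{enumerate}
\end{corollary}

For $\ell=1$, part (i) is the correct form of Theorem~8 of \citet{tangye2025} for stable $F$, with the conjugacy hypothesis replaced by attraction. In the same situation, $r(A)=r(F)$ holds exactly when $r(F)^s\leq|\det F|^{1/2}$. So the anisotropy condition of \citet{tang2026} is also necessary when $p=2$.

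\subsection{Spectrum with other invariant structures}
If $r(F)>1$, then $R>1$ by \eqref{eq:R0}, and Theorem~\ref{th:main} shows that $\sigma(A)$ contains the whole annulus $1\leq|z|\leq R$. For injective maps, which include all sampled flows, the contribution of each invariant structure to $R$ can be identified. Given an ergodic invariant probability measure $\nu$ on $\X$, let $\chi_1(\nu)\geq\dots\geq\chi_d(\nu)$ be its Lyapunov exponents. Thus $\chi_1(\nu)=\lim\frac1n\int\log\|\D f^n\|\dd\nu$ and $\sum_i\chi_i(\nu)=\int\log|\det\D f|\dd\nu$.

\begin{theorem}\label{th:lyapunov}
Under the standing assumption, if $f$ is injective on $\X$, then
\begin{equation}\label{eq:lyapunov}
\log R=\max\Big\{\log R_0,\ \sup_{\nu\neq\delta_0}\Big(s\chi_1(\nu)-\frac12\sum_{i=1}^d\chi_i(\nu)\Big)\Big\},
\end{equation}
where $\nu$ ranges over the ergodic invariant probability measures and $\sup\emptyset=-\infty$.
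\end{theorem}

Injectivity is needed in this formula. Consider $\rho e^{i\theta}\mapsto\rho^ae^{2i\theta}$ on $\frac12\leq\rho\leq2$, with $0<a<1$, $\ell=0$, and the origin moved to the fixed point. The sum in \eqref{eq:R} has $2^n$ terms and gives $R=2^sa^{-1/2}$, whereas \eqref{eq:lyapunov} would give $2^{s-1/2}a^{-1/2}$.

\section{Example}
We compute the spectra of the Van der Pol oscillator
\[
\dot x_1=x_2,\qquad\dot x_2=\mu(1-x_1^2)x_2-x_1,
\]
which \citet{tangye2025} studied numerically. Let $f$ be its flow over a time $\tau>0$, so that $\det F=e^{\mu\tau}$. Unless stated otherwise, $\ell=1$.

For $\mu<0$, let $\X$ be a forward invariant Lipschitz region in the domain of attraction of the origin. At $\mu=-1$, the spectrum is the disk of radius $e^{-s\tau/2}$ together with the eigenvalues $\lambda^\alpha$, $1\leq|\alpha|<s$. At $\mu=-4$, we have $\log R=\tau\big(2-(s+\ell)(2-\sqrt3)\big)$. The spectrum of this stable system therefore leaves the closed unit disk exactly when $s+\ell<4+2\sqrt3$. For $s=5/2$, the least degree that gives $r(A)<1$ is $\ell=5$.

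At $\mu=1$, let $-c<0$ be the nontrivial Floquet exponent of the limit cycle. Every ergodic measure other than $\delta_0$ lies on the cycle and has exponents $0$ and $-c\tau$. If the forward invariant region $\X$ contains the cycle in its interior, the spectrum is the disk of radius $e^{\tau\max\{s,c\}/2}$. If $\X$ is the region enclosed by the cycle, then $f$ is a bijection and
\[
\sigma(A)=\big\{z:e^{-(s-1/2)c\tau}\leq|z|\leq e^{\tau\max\{s,c\}/2}\big\}.
\]

\section{Discussions on Learning and Certification}
The inequality $r(A)<1$ is a sound certificate: it implies exponential stability with attraction of all of $\X$. It can fail for a stable system with widely separated time scales. Raising $\ell$ removes this failure and requires no further smoothness of $f$, although the necessary degree depends on $F$. Once $r(A)<1$, the series $\sum_tA^tQA^{*t}$, proposed by \citet{tangye2025} for the kernel Lyapunov equation, converges in norm for every bounded $Q$.

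When the origin does not attract $\X$ and $f$ is not of finite order, the spectrum has no isolated points. All invariant structures then enter it through one or two radii, and individual attractors cannot be read off as isolated eigenvalues.

These statements concern $A$ itself. Every finite-rank estimate satisfies $\|A-\hat A\|\geq r_\ess(A)=R>0$ on $\cH$, so a certificate computed from data needs an additional argument, which we do not give. Convergence of estimated eigenvalues outside a disk is studied in \citet{tang2026}.

\section{Conclusion}
For smooth non-degenerate dynamics on a compact connected Lipschitz region with an interior equilibrium, we have determined the Koopman spectrum for the Sobolev kernel and for its products with powers of the linear kernel. Apart from maps of finite order, it is an annulus or a disk with finitely many added eigenvalues. We have not treated the Banach spaces with $p\neq2$, or the division of the disk and the annulus into point, continuous, and residual spectrum.

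\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:upper}}
Fix $n$ and write $\phi=f^n$. Constants denoted by $C$ do not depend on $n$, while $C_n$ may.

\emph{Step 1: a lift of $A^n$.} By \eqref{eq:R0} and continuity, there is a ball $V\subset\Omega$ around $0$ on which $\phi$ is injective and $\|M_n\|^{2\ell}\|\D\phi\|^{2s}/|\det\D\phi|\leq2\omega_n$. Take $\eta\in C_c^\infty(V)$ with $0\leq\eta\leq1$ and $\eta=1$ near $0$, and set
\[
\Psi(x)=\eta(x)M_n(x)+(1-\eta(x))\frac{\phi(x)x^\top}{|x|^2},\qquad N=(\Psi^{\otimes\ell})^\top.
\]
Then $N$ is $C^m$ and $\Psi(x)x=\phi(x)$, so $(Jh)\circ\phi=x^{\otimes\ell}\cdot N(h\circ\phi)$. We have $\|\Psi\|\leq\|M_n\|$ on $V$, and $\|\Psi(x)\|=|\phi(x)|/|x|$ off $V$. A point has at most one $\phi$-preimage in $V$. The change of variables $y=\phi(x)$ therefore gives
\begin{equation}\label{eq:cov}
\int_\Omega\|N\|^2\|\D\phi\|^{2s}|v\circ\phi|^2\dd x\leq3\omega_n\|v\|_{L^2}^2\qquad(v\in L^2(\mR^d)).
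\end{equation}

\emph{Step 2: interpolation.} We use an analytic family, a device familiar for transfer operators on Sobolev spaces \citep{thomine2011}. Choose a smooth $\rho$ with $\|\D\phi\|\leq\rho\leq2\|\D\phi\|$ on $\X$. For $b\geq1$ let $\|h\|_{s,b}=\|(b^2-\Delta)^{s/2}h\|_{L^2}$. Given a Schwartz function $h$ and $0\leq\operatorname{Re}\zeta\leq1$, put
\[
h_\zeta=(b^2-\Delta)^{(s-m\zeta)/2}h,\qquad G(\zeta)=e^{(\zeta-s/m)^2}\rho^{s-m\zeta}N(h_\zeta\circ\phi).
\]
As an $H^m(\Omega)$-valued function, $G$ is bounded and continuous on the strip and analytic inside it. Also, $G(s/m)=N(h\circ\phi)$.

On $\operatorname{Re}\zeta=0$, \eqref{eq:cov} gives $\|G(\zeta)\|_{L^2(\Omega)}\leq C\omega_n^{1/2}\|h\|_{s,b}$. On $\operatorname{Re}\zeta=1$, expand the derivatives of $G(\zeta)$ of order at most $m$. The terms with $m$ derivatives of $h_\zeta$ are bounded pointwise by $C\|N\|\|\D\phi\|^s|(\D^mh_\zeta)\circ\phi|$. The other terms have $L^2$ norm at most $C_n\|h_\zeta\|_{H^{m-1}}$, because the Gaussian factor absorbs the powers of $|\zeta|$. On this line $\|\D^mh_\zeta\|_{L^2}\leq C\|h\|_{s,b}$ and $\|h_\zeta\|_{H^{m-1}}\leq b^{-1}\|h\|_{s,b}$. Hence, by \eqref{eq:cov},
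\[
\|G(\zeta)\|_{H^m(\Omega)}\leq\big(C\omega_n^{1/2}+C_n/b\big)\|h\|_{s,b}.
\]
Choose $b$ with $C_n/b\leq\omega_n^{1/2}$. By (F2), or directly if $s=m$,
\[
\|N(h\circ\phi)\|_{H^s(\X)}\leq C\omega_n^{1/2}\|h\|_{s,b}\leq C\omega_n^{1/2}\|h\|_{H^s}+C_n\|h\|_{L^2}.
\]
By density this holds for all $h\in H^s$.

\emph{Step 3: conclusion.} Fix $\eta_0\in C_c^\infty(\mR^d)$ equal to $1$ on $\X$. For $g\in\cH$, take $h=\eta_0J^*g$ to obtain
\[
\|A^ng\|\leq C\omega_n^{1/2}\|g\|+C_n\|\eta_0J^*g\|_{L^2}.
\]
So $A$ is bounded. The last term tends to zero along weakly null sequences by Rellich's theorem, and (F1) finishes the proof.\qed

\subsection{Proof of Lemma \ref{lem:attract}}
Suppose that the origin attracts $\X$, and let $0<\epsilon<|\det F|$. Choose a norm on $\mR^d$ in which $F$ has operator norm below $r(F)+\epsilon$. On a small ball $V$ around $0$, the same bound holds for $\D f$ and $M$, the map $f$ is injective, and $|\det\D f|\geq|\det F|-\epsilon$. There is $n_0$ with $f^n(\X)\subset V$ for all $n\geq n_0$. For these $n$, $f^n(x)=f^n(x')$ implies $f^{n_0}(x)=f^{n_0}(x')$. The number of terms in \eqref{eq:R} is thus bounded independently of $n$, and
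\begin{equation}\label{eq:decay}
|f^n(x)|\leq C_\epsilon(r(F)+\epsilon)^n|x|,\qquad\omega_n\leq C_\epsilon\frac{(r(F)+\epsilon)^{2(s+\ell)n}}{(|\det F|-\epsilon)^n}.
\end{equation}
Together with \eqref{eq:R0}, this gives $R=R_0$.

Now suppose that $R<1$. Then $r(F)<1$ by \eqref{eq:R0}, so the origin is locally exponentially stable. The set $\X_*$ of points whose orbits do not tend to $0$ is therefore compact, forward invariant, and at a positive distance from $0$. Each summand in \eqref{eq:R} is at most $\omega_n$. By continuity and $|\det L|\leq\|L\|^d$, it follows that $\|\D f^n\|^{2s-d}\leq C\omega_n\to0$ on $\X_*$. So there are $n$ and $\delta>0$ such that
\[
|f^n(x)-f^n(x')|\leq\tfrac12|x-x'|\qquad(x\in\X_*,\ x'\in\X,\ |x-x'|<\delta).
\]
The $f^n$-orbit of such an $x'$ approaches $\X_*$, and hence $x'\in\X_*$. Thus $\X_*$ is open and closed in the connected set $\X$. It omits $0$, so it is empty. Local stability and compactness make the convergence $f^n\to0$ uniform.\qed

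\subsection{Proof of Lemma \ref{lem:tangent}}
By \eqref{eq:norm}, $\|B^n\|^2$ is the supremum of $w_n(y,\xi)$ over $y\in\Y$ and $\xi\neq0$. A preimage in $\Omega$ persists when $y$ is perturbed. Hence $w_n$ and the sum in \eqref{eq:R} are lower semicontinuous in $y$, and the supremum in \eqref{eq:R} may be taken over the dense set $\Y$. For the standard basis $e_i$, we have $\|L\|^{2s}\leq d^s\sum_i|L^\top e_i|^{2s}$. Thus $\|B^n\|^2\leq\omega_n\leq d^{s+1}\|B^n\|^2$, and $r(B)=R$.

For the inclusion we use weak limits of magnified functions, as in profile decompositions \citep{gerard1998}.

\emph{Step 1: profiles.} The operator $Z_{y,t}u(v)=t^{d/2-s}u(y+tv)$ is unitary on $\dot H^s$. For $y\neq y'$ and $U,U'\in\dot H^s$, the Riemann--Lebesgue lemma gives
\begin{equation}\label{eq:orth}
\langle Z_{y,t}^{-1}U,Z_{y',t}^{-1}U'\rangle_{\dot H^s}\to0\qquad(t\to0).
\end{equation}
Let $\mathcal{D}$ consist of the $\psi\in C_c^\infty(\mR^d)$ whose moments of order at most $m$ vanish. The functionals $(U,\psi)=\int\hat U\overline{\hat\psi}\dd\xi$ are continuous on $\dot H^s$. They separate its elements, since $\mathcal{D}\supset\Delta^{m+1}C_c^\infty$.

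Fix $t_j\downarrow0$. A sequence $u_j$ of functions defined near $y$ has the \emph{profile} $U\in\dot H^s$ at $y$ if
\[
\int(Z_{y,t_j}u_j)\,\bar\psi\dd v\to(U,\psi)\qquad\text{for all }\psi\in\mathcal{D}.
\]
For a bounded sequence $h_j$ in $H^s(\mR^d)$, this means that $Z_{y,t_j}h_j$ converges weakly in $\dot H^s$. Along a subsequence, such $h_j$ have a profile $H_y$ at every point of a given countable set. Expanding $[h_j-\sum_yZ_{y,t_j}^{-1}H_y]^2\geq0$ for finite sums and using \eqref{eq:orth}, we get
\begin{equation}\label{eq:bessel}
\textstyle\sum_y[H_y]^2\leq\limsup_j\|h_j\|_{H^s}^2.
\end{equation}

\emph{Step 2: the chain rule for profiles.} Let $h_j$ be bounded in $H^s(\mR^d)$ with profile $H$ at $y$. Let $\phi$ and $\beta$ be $C^m$ near $x$, with $\phi(x)=y$ and $L=\D\phi(x)$ invertible. We claim that $\beta\,(h_j\circ\phi)$ has the profile $\beta(x)H\circ L$ at $x$.

Fix $\epsilon>0$ and write $h_j=h_j'+h_j''$, where $h_j'$ carries the frequencies $|\xi|\leq\epsilon/t_j$. For large $j$, the Cauchy--Schwarz inequality gives $\|h_j'\|_{C^m}\leq C(\epsilon/t_j)^{m-s+d/2}$. The same bound holds for $\beta\,(h_j'\circ\phi)$ near $x$. By Taylor's formula and the vanishing moments,
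\[
\Big|\int Z_{x,t_j}\big(\beta\,(h_j'\circ\phi)\big)\bar\psi\dd v\Big|\leq Ct_j^{d/2-s+m}(\epsilon/t_j)^{m-s+d/2}=C\epsilon^{m-s+d/2},
\]
with $C$ independent of $\epsilon$ and $j$.

The functions $Z_{y,t_j}h_j''$ have frequencies $|\xi|>\epsilon$. They are therefore bounded in $H^s(\mR^d)$, and they converge weakly there to $H^\epsilon$, where $\hat H^\epsilon=1_{|\xi|>\epsilon}\hat H$. As $s>d/2$, the convergence is locally uniform. The maps $\phi_t(v)=(\phi(x+tv)-y)/t$ converge to $L$ in $C^m$ on bounded sets. Hence, locally uniformly,
\[
Z_{x,t_j}\big(\beta\,(h_j''\circ\phi)\big)(v)=\beta(x+t_jv)\,(Z_{y,t_j}h_j'')(\phi_{t_j}(v))\to\beta(x)H^\epsilon(Lv).
\]
Since $H^\epsilon\to H$ in $\dot H^s$, letting $\epsilon\to0$ proves the claim.

Now let $u_j$ be bounded in $\cH$, and let $O\subset\Y$ be countable with $f^{-1}(O)=O$. Pass to a subsequence along which $h_j=J^*u_j$ has profiles $H_y$ on $O$. By the claim, $u_j$ has the profile $U_y=y^{\otimes\ell}\cdot H_y$ at $y\in O$. Put $U_y=0$ off $O$. Inequality \eqref{eq:bessel} and a second use of the claim give
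\begin{equation}\label{eq:profile}
\|U\|\leq\limsup_j\|u_j\|,\qquad\text{and }Au_j\text{ has the profile }(BU)_x\text{ at each }x\in O.
\end{equation}

\emph{Step 3: concentrating sequences.} Let $\cK_c$ be the dense subspace of those $G\in\cK$ that have finitely many nonzero entries, all in $C_c^m(\mR^d)$. Say that $g_j$ \emph{concentrates to} $G\in\cK_c$ if, for large $j$, $g_j=\sum_yZ_{y,t_j}^{-1}G_{y,j}$. Here $y$ runs over a fixed finite subset of $\Y$ containing the support of $G$, and $G_{y,j}\to G_y$ in $C^m$ with supports in a fixed ball. Such a sequence exists for each $G\in\cK_c$, and its profiles are the $G_y$.

The lift $h_j=|x|^{-2\ell}x^{\otimes\ell}g_j$ is a sum of the same form, with limits $|y|^{-2\ell}y^{\otimes\ell}G_y$. Thus $\|h_j\|_{L^2}=O(t_j^s)$, and $[h_j]\to\|G\|$ by \eqref{eq:orth}. Consequently,
\begin{equation}\label{eq:conc}
\limsup_j\|g_j\|\leq\|G\|.
\end{equation}
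Moreover, $Ag_j$ concentrates to $BG$. Indeed, the preimages $x$ of $y\in\Y$ are finitely many interior points. By compactness, the preimage of a small ball around $y$ consists of small neighborhoods of these points. At each of them, $G_{y,j}\circ\phi_{t_j}\to G_y\circ\D f(x)$ in $C^m$, where $\phi=f$ in the notation of Step~2.

\emph{Step 4: invertibility.} Suppose that $z\notin\sigma(A)$, and put $K=\|(A-z)^{-1}\|$. Let $g_j$ concentrate to $G\in\cK_c$, and choose a countable $O=f^{-1}(O)\subset\Y$ containing the support of $G$. By \eqref{eq:profile} and \eqref{eq:conc},
\[
\|G\|\leq\limsup\|g_j\|\leq K\limsup\|(A-z)g_j\|\leq K\|(B-z)G\|.
\]
So $B-z$ is bounded below. Applying \eqref{eq:profile} to $u_j=(A-z)^{-1}g_j$ gives $U\in\cK$ with $(B-z)U=G$. The range of $B-z$ is therefore dense as well as closed, and $z\notin\sigma(B)$.\qed

\subsection{Proof of Lemma \ref{lem:rotation}}
Write $\cK=\cK_0\oplus\cK_1$, where $\cK_0$ is supported on the non-periodic points of $\Y$ and $\cK_1$ on the periodic ones. Preimages of non-periodic points are non-periodic. So $\cK_0$ is invariant, and $B$ is block triangular with diagonal blocks $B_0$ and $B_1$. The operator $B_1$ is a direct sum over cycles, and $B_1^k=I$ on a cycle of length $k$ by the choice of $\Y$. Hence $B_1-z$ is injective. It is surjective because $B-z$ is. Thus $B_1-z$ is invertible, and so is $B_0-z$. It suffices to treat the two blocks separately.

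There is an integer-valued function $\iota$ on the non-periodic points such that $\iota(f(x))=\iota(x)+1$ whenever both sides are defined. On eventually periodic points, take minus the time needed to reach the cycle. Divide the remaining points into classes whose forward orbits meet, choose $x_0$ in each class, and put $\iota(x)=i-k$ when $f^k(x)=f^i(x_0)$. Multiplication by $e^{\mathrm{i}\theta\iota}$ is unitary and conjugates $B_0$ to $e^{\mathrm{i}\theta}B_0$. So $\sigma(B_0)$ is rotation invariant.

For the periodic block, define on each cycle $S=B_1/z$ and $\zeta=1/z$ if $|z|>1$, and $S=zB_1^{-1}$ and $\zeta=z$ if $|z|<1$. Then $|\zeta|<1$, and $S^k=\zeta^kI$ on a cycle of length $k$. The inverse of $I-S$ is $-z(B_1-z)^{-1}$ or $B_1(B_1-z)^{-1}$, so its norm has a bound $K$ independent of the cycle. If $G$ is supported at one point of a $k$-cycle, the terms of $\sum_{n<k}S^nG=(1-\zeta^k)(I-S)^{-1}G$ are orthogonal. Therefore
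\[
\sum_{n\geq0}\|S^nG\|^2=\frac{|1-\zeta^k|^2}{1-|\zeta|^{2k}}\|(I-S)^{-1}G\|^2\leq K'\|G\|^2,\qquad K'=\frac{4K^2}{1-|\zeta|^2}.
\]
Since $S^n$ permutes the points, this inequality extends to all $G\in\cK_1$, and $S$ is bounded there. As in \citet{datko1970},
\[
\textstyle n\|S^nG\|^2\leq K'\sum_{i<n}\|S^iG\|^2\leq K'^2\|G\|^2,
\]
so $r(S)<1$. Hence $\sigma(B_1)$ has no point of modulus $|z|$.\qed

\subsection{Proof of Lemma \ref{lem:nogap}}
Put $\varrho=|z|$ and $T=B/\varrho$. By Lemmas~\ref{lem:tangent} and \ref{lem:rotation}, $T$ has no spectrum on the unit circle. Let $\mathcal{S}$ be its spectral subspace for the open unit disk, and let $T_u$ be the operator induced on $\cK/\mathcal{S}$. Then $T_u$ is invertible with $r(T_u^{-1})<1$, and
\[
\textstyle\mathcal{S}=\{U:\sum_k\|T^kU\|^2<\infty\}.
\]
We have $\mathcal{S}\neq\cK$, since $r(T)=R/\varrho>1$. Fix $n$ with $\|T^n|_{\mathcal{S}}\|^2\leq\frac12$ and $\|T_u^{-n}\|^2\leq\frac12$.

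\emph{Step 1: the splitting is a partition of $\Y$.} Let $S_y=\{\xi:\sum_k\varrho^{-2k}w_k(y,\xi)<\infty\}$. By \eqref{eq:norm}, every $U\in\mathcal{S}$ has $\hat U_y=0$ almost everywhere off $S_y$, for all $y$. Conversely, every such $U$ lies in $\mathcal{S}$: truncate it to the set where the series is bounded by a constant, and use that $\mathcal{S}$ is closed.

If $U$ is supported at $y$ with frequencies in $S_y$, then $\|T^nU\|^2\leq\frac12\|U\|^2$. If its frequencies lie outside $S_y$, then $U\perp\mathcal{S}$, so $\|T^nU\|^2\geq2\|U\|^2$. By \eqref{eq:norm}, $\varrho^{-2n}w_n(y,\cdot)$ is at most $\frac12$ almost everywhere on $S_y$, and at least $2$ almost everywhere off $S_y$. It is a continuous function on real projective space, which is connected. Hence either $S_y$ or its complement is null. It follows that $\mathcal{S}$ consists exactly of the $U$ that vanish on the nonempty set
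\[
\Y_u=\{y\in\Y:w_n(y,e_1)>\varrho^{2n}\}.
\]

We may now identify $T_u$ with the compression of $T$ to the entries in $\Y_u$. Invariance of $\mathcal{S}$ gives $f(\Y_u)\subset\Y_u$. Injectivity of $T_u$ gives $f(\Y_u)=\Y_u$. Surjectivity of $T_u$ shows that $f$ is injective on $\Y_u$, because the entries of $T_uU$ at two points with the same image vanish simultaneously. So $f$ is a bijection of $\Y_u$, and $\|T_u^{-n}\|^2\leq\frac12$ becomes
\begin{equation}\label{eq:fast}
a_n(x,\xi)\geq2\varrho^{2n}\qquad(x\in\Y_u,\ \xi\neq0).
\end{equation}

\emph{Step 2: $\varrho<1$.} Suppose that $\varrho>1$, and put $\gamma=2s/d-1>0$. The least singular value of a matrix $L$ is at most $|\det L|^{1/d}$. Thus \eqref{eq:fast} implies
\[
|f^n(x)|^{2\ell/\gamma}\,|\det\D f^n(x)|\geq2^{1/\gamma}|x|^{2\ell/\gamma}\qquad(x\in\Y_u).
\]
By lower semicontinuity of $w_n$, the set $\Y_u$ is the intersection of $\Y$ with a nonempty open subset of $\Omega$. So it has positive measure, and $\mathcal{I}=\int_{\Y_u}|x|^{2\ell/\gamma}\dd x$ lies in $(0,\infty)$. Integrate the last inequality over $\Y_u$ and change variables by the bijection $f^n$ of $\Y_u$. This gives $\mathcal{I}\geq2^{1/\gamma}\mathcal{I}$, a contradiction.

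\emph{Step 3: $f$ is a homeomorphism of $\Lambda=\overline{\Y_u}$.} By compactness, $f(\Lambda)=\Lambda$. Suppose that $f(p_0)=f(p_0')$ for distinct $p_0,p_0'\in\Lambda$. Choose backward orbits in $\Lambda$, so that $f(p_{i+1})=p_i$ and $f(p_{i+1}')=p_i'$. Point evaluations $\delta_p$ are uniformly bounded on $\cH$. Hence
\[
\Theta_\zeta=\sum_{i\geq0}\zeta^i(\delta_{p_i}-\delta_{p_i'}),\qquad|\zeta|<1,
\]
is an analytic family of bounded functionals. (Pairs of point masses along orbits are also used, near periodic points, by \citealp{kitover2026}.) The term $i=0$ annihilates the range of $A$, so $\Theta_\zeta\circ A=\zeta\Theta_\zeta$. Since $\cH$ separates points, $\Theta_0\neq0$, and $\Theta_\zeta\neq0$ outside a discrete set of $\zeta$. The closed set $\sigma(A)$ then contains the unit disk. This contradicts $z\notin\sigma(A)$ and Step~2. So $f$ is injective on the compact set $\Lambda$.

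\emph{Step 4: $\Lambda=\X$.} Let $\X'=\X\setminus\{0\}$ if $d\geq2$, and $\X'=\X$ if $d=1$. This set is connected, and $a_n(\cdot,e_1)$ is continuous on it. For $d=1$ we use the extension $a_n=|M_n|^{2\ell}|\D f^n|^{2s-1}$ across $0$.

Let $p\in\Lambda\cap\X'$. By \eqref{eq:fast}, $p$ has a relatively open neighborhood $V\subset\X'$ on which $a_n(\cdot,e_1)>\varrho^{2n}$ and $f^n$ is injective. For $x\in V\cap\Y$, we have $w_n(f^n(x),e_1)\geq a_n(x,e_1)$, so $f^n(x)\in\Y_u$. By density, $f^n(V)\subset\Lambda$. By Step~3, the point $x^*=(f|_\Lambda)^{-n}(f^n(x))$ depends continuously on $x\in V$, and $p^*=p$. For $x$ near $p$ we thus have $x^*\in V$ and $f^n(x^*)=f^n(x)$. Hence $x=x^*\in\Lambda$. The nonempty set $\Lambda\cap\X'$ is therefore open and closed in $\X'$, and $\Lambda=\X$.

So $f$ is a bijection of $\X$, and \eqref{eq:fast} holds on all of $\Y$ by continuity. The operator $B$ is invertible, its inverse is the tangent operator of $f^{-1}$, and $\|B^{-n}\|^2\leq\frac12\varrho^{-2n}$ by \eqref{eq:norm}. Lemma~\ref{lem:tangent} applied to $f^{-1}$ gives $R(f^{-1})=r(B^{-1})<1/\varrho$.\qed

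\subsection{Proof of Theorem \ref{th:main}}
\emph{Step 1: the spectrum in $|z|>R$.} By Lemma~\ref{lem:upper} and (F1), it consists of isolated eigenvalues of finite algebraic multiplicity. Eigenfunctions are bounded functions, so eigenvalues satisfy $|z|\leq1$. This part of the spectrum is therefore empty if $R\geq1$.

Let $R<1$. By Lemma~\ref{lem:attract}, $r(F)<1$ and \eqref{eq:decay} holds. We use the principle that an eigenfunction at a sink is determined by a finite Taylor expansion; compare \citet{kvalheim2021}. Put $\bar q=s+\ell-d/2$, and let $q$ be the largest integer strictly below $\bar q$. Let $\mathcal{P}\subset\cH$ be the span of the monomials of degrees $\ell,\dots,q$. Apply the Sobolev embedding into H\"older spaces to $h$ in \eqref{eq:H}. This gives a bounded projection $\pi:\cH\to\mathcal{P}$ such that
\[
g(x)-\pi g(x)=O(|x|^{\beta})\qquad\text{for every }\beta\in(q,\bar q).
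\]
Since $|f(x)|\leq C|x|$, the kernel of $\pi$ is invariant, and $\pi A=A_{\mathcal{P}}\pi$ for an operator $A_{\mathcal{P}}$ on $\mathcal{P}$. For $P$ homogeneous of degree $k$, we have $P\circ f=P\circ F+o(|x|^k)$. Thus $A_{\mathcal{P}}$ is block triangular with diagonal blocks $P\mapsto P\circ F$. Triangularizing $F$ shows that its eigenvalues, with multiplicity, are the $\lambda^\alpha$ with $\ell\leq|\alpha|\leq q$.

Fix $|z|>R$. The surjection $\pi$ intertwines the Riesz projections of $A$ and $A_{\mathcal{P}}$ at $z$. It therefore maps the generalized eigenspace of $A$ at $z$ onto that of $A_{\mathcal{P}}$, where either space may be zero. If this map had a nonzero kernel, the kernel would contain an eigenfunction $g$ with $\pi g=0$. At a point where $g(x)\neq0$,
\[
|z|^n|g(x)|=|g(f^n(x))|\leq C|f^n(x)|^\beta.
\]
By \eqref{eq:decay}, $|z|\leq r(F)^\beta$ for all $\beta\in(q,\bar q)$. Then $|z|\leq r(F)^{\bar q}\leq R$ by \eqref{eq:R0}, a contradiction. So the two generalized eigenspaces are isomorphic. Finally, $|\alpha|>q$ implies $|\lambda^\alpha|\leq r(F)^{\bar q}\leq R$. Hence $\sigma(A)$ and $\Sigma_\ell$ agree in $|z|>R$, with the stated multiplicities.

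\emph{Step 2: case (i).} By Lemma~\ref{lem:nogap}, every $z$ with $0<|z|<R$ and $|z|\neq1$ lies in $\sigma(A)$. Taking the closure and using Step~1 proves (i).

\emph{Step 3: case (ii).} The origin cannot attract $\X$ under a bijection. So $R(f)\geq1$ and $R(f^{-1})\geq1$ by Lemma~\ref{lem:attract}. The inverse of $A$ is the Koopman operator of $f^{-1}$. Step~1 for $f$ and for $f^{-1}$ shows that $\sigma(A)$ lies in the stated annulus. If the two radii differ, Lemma~\ref{lem:nogap} and closedness give equality.

Otherwise both radii are $1$, and $\sigma(B)\subset\sigma(A)\subset\{|z|=1\}$. For a bijection, $B=B_0\oplus B_1$ in the notation of the proof of Lemma~\ref{lem:rotation}. If $\cK_0\neq0$, then $\sigma(B_0)$ is nonempty and rotation invariant, so it is the unit circle. If $\cK_0=0$, all points of $\Y$ are periodic. Their periods are unbounded, because $\Y$ is dense and $f$ has infinite order. Let $G\neq0$ be supported at one point of a $k$-cycle. For each $k$-th root of unity $z$, the vector $\sum_{n<k}z^{-n}B^nG$ is an eigenvector of $B$ with eigenvalue $z$. These eigenvalues are dense in the unit circle, which proves (ii).

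\emph{Step 4: case (iii).} Since $A^k=I$, only $k$-th roots of unity can occur. By the eigenvectors just constructed, it suffices to find a cycle of length $k$ in $\Y$. Let $y\in\Y$ have least period $k'$, and put $\phi=f^{k'}$. The set $\{x\in\Omega:\phi(x)=x,\ \D\phi(x)=I\}$ contains $y$ and is closed in $\Omega$. The map $\psi=\sum_{i<k}\phi^i$ satisfies $\psi\circ\phi=\psi$ and has derivative $kI$ at each point of this set. Local injectivity of $\psi$ forces $\phi$ to be the identity near such a point. So the set is also open, $\phi$ is the identity, and $k'=k$.

\emph{Step 5: the essential spectral radius.} In cases (i) and (ii), $\sigma(A)$ contains the circle $|z|=R$. Thus $r_\ess(A)\geq R$ by (F1), and Lemma~\ref{lem:upper} gives equality. In case (iii), $f^k$ is the identity and $\cH$ is infinite-dimensional, so $R=1=r_\ess(A)$.\qed

\subsection{Proof of Corollary \ref{cor:stable}}
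Under attraction, $f$ is not a bijection of $\X$, and $R=R_0$ by Lemma~\ref{lem:attract}. Part (i) follows from Theorem~\ref{th:main}(i); when $R_0\geq1$, the set $\Sigma_\ell$ is already inside the disk. If $r(A)<1$, then $R=r_\ess(A)<1$, so the origin attracts $\X$ and $R_0<1$. Conversely, $R_0<1$ implies $r(F)<1$ by \eqref{eq:R0}, so attraction and (i) give $r(A)<1$ for $\ell\geq1$. This proves (ii). Part (iii) follows because $R_0\to0$ as $\ell\to\infty$ when $r(F)<1$.\qed

\subsection{Proof of Theorem \ref{th:lyapunov}}
Consider the compact space $\hat\X=\{(x,v):x\in\X,\ |v|=1,\ x=|x|v\}$. Since $f$ is injective and $F$ is invertible, $M(x)v\neq0$ on $\hat\X$. So $\hat f(x,v)=(f(x),M(x)v/|M(x)v|)$ is a continuous self-map of $\hat\X$. The continuous functions
\[
\varphi_n(x,v)=\ell\log|M_n(x)v|+s\log\|\D f^n(x)\|-\tfrac12\log|\det\D f^n(x)|
\]
are subadditive, and their first and last terms are Birkhoff sums. For $x\neq0$, we have $|M_n(x)v|=|f^n(x)|/|x|$. Each sum in \eqref{eq:R} has at most one term, and the points with $x\in\Omega\setminus\{0\}$ are dense in $\hat\X$. Hence $\max\varphi_n=\frac12\log\omega_n$. By (F3), $\log R$ is the supremum of $\lim\frac1n\int\varphi_n\dd\hat\nu$ over the ergodic measures $\hat\nu$ of $\hat f$.

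The set $\{x=0\}$ is invariant, so its $\hat\nu$-measure is $0$ or $1$. If the measure is $1$, the limit is at most $\log R_0$, because $\varphi_n(0,v)\leq(s+\ell)\log\|F^n\|-\frac n2\log|\det F|$. The remaining measures correspond bijectively to the ergodic measures $\nu\neq\delta_0$ of $f$. For these, $\frac1n\log(|f^n(x)|/|x|)$ converges almost everywhere and in $L^1$ by Birkhoff's theorem. Its limit is $0$ by Poincar\'e recurrence. So $\lim\frac1n\int\varphi_n\dd\hat\nu=s\chi_1(\nu)-\frac12\sum_i\chi_i(\nu)$. Since $R\geq R_0$ by \eqref{eq:R0}, formula \eqref{eq:lyapunov} follows.\qed

\end{document}
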